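# Moment matching against adaptive measurements: nearly tight lower bounds for quantum spectrum and von Neumann entropy estimation with limited entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a $d$-dimensional quantum state is the noncommutative analogue of a sorted distribution, and its best known estimators use local moment matching. We study protocols that adaptively measure $t$ copies at a time and keep only classical memory between measurements. For large $d$, every $1\le t\le d^2$ and every $\epsilon$ below an absolute constant, we prove that estimating the spectrum to $\ell_1$ error $\epsilon$ requires $d^3/(\sqrt t\,\epsilon^2\ln^{O(1)}d)$ copies. Up to powers of $\ln d$, this is the cost of learning the entire state. For single-copy measurements and small constant error, our bound is $\Omega(d^3/\ln^5d)$, whereas earlier bounds did not exceed $d^2$. At small constant additive error, the same lower bounds hold for the von Neumann entropy and for each Rényi entropy of fixed non-integer order.

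## 1 Introduction and Main Results

Let $\rho$ be an unknown density matrix on $\mathbb C^d$, and let $\rho^<$ be the sorted vector of its eigenvalues. A *$t$-copy protocol* runs for $m$ rounds and uses $n=mt$ copies of $\rho$. In each round it applies an arbitrary measurement (POVM) to $t$ fresh copies. The measurement may depend on all earlier outcomes, but no quantum system is carried between rounds. We study the smallest number of copies $n^*(d,t,\epsilon)$ for which some $t$-copy protocol outputs $\hat P$ with
$$\inf_\rho\ \mathbb P_\rho\big(\|\hat P-\rho^<\|_1\le\epsilon\big)\ge 2/3 .$$

There are three reasons to study this quantity.

1. Han, Jiao and Weissman (2018) introduced local moment matching (LMM) to estimate a distribution up to permutation, with the wider aim of inferring parameters up to a group action. Here the group is the unitary group.
2. The spectrum determines every unitarily invariant functional, including the entropies.
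3. Joint measurements of many copies are difficult to perform, so it matters how much they save.

For unrestricted measurements the problem is well understood. The estimator of Keyl and Werner (2001) uses $O(d^2/\epsilon^2)$ copies (O'Donnell and Wright, 2016). Pelecanos, Spilecki, Tang and Wright (2026) improved on it using LMM, and Bakshi, Singh and Tan (2026) reached the optimal rate. Nearly quadratic lower bounds, based on moment matching, are due to Fanizza, O'Donnell and Wadhwa (2026) and to the concurrent works described in their Section 1.2.

Much less is known for small $t$. Single-copy tomography needs $\Theta(d^3/\epsilon^2)$ copies even with adaptivity (Chen, Huang, Li, Liu and Sellke, 2023). Chen, Li and Liu (2024) found that $t$-copy measurements reduce this cost by a factor of about $\sqrt t$. These lower bounds exploit the $d^2$ parameters of the state, while the spectrum has only $d$. Testing whether $\rho=I/d$ takes just $\Theta(d^{3/2}/\epsilon^2)$ single copies (Chen, Huang, Li and Liu, 2022).

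Using LMM, Pelecanos, Tan, Tang and Wright (2025) showed that, for constant $\epsilon$,
$$n^*(d,1,\epsilon)\lesssim d^3(\ln\ln d/\ln d)^4. \tag{1}$$
Bakshi, Singh and Tan (2026) gave another single-copy algorithm and conjectured that it is optimal among adaptive protocols. They note that the best available lower bound is the one for unrestricted measurements. This leaves a gap of about $d$ and raises the following question.

**Question 1.** *Is there a value of $t$ for which adaptive $t$-copy protocols learn the spectrum with polynomially fewer copies than they need for the state?*

We show that, for $t\le d^2$, there is not.

The usual route to a lower bound compares two moment-matched priors through a common reference distribution. That route is hard to follow here: long before $d^3$ copies, a protocol can tell either prior from $I/d$ and begin adapting to the unknown eigenvectors. We instead join the priors by a path of Wishart-type ensembles along which about $\ln d$ power sums stay exactly constant. Integration by parts then expresses the change in acceptance probability through one high-order matrix derivative. This derivative can be bounded at each *fixed* state, where adaptivity only produces martingales. No posterior distribution has to be analyzed.

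**Theorem 1.** *There are absolute constants $C,d_0,\epsilon_0>0$ such that for all $d\ge d_0$, $0<\epsilon\le\epsilon_0$ and $1\le t\le d^2$,*
$$n^*(d,t,\epsilon)\ge\frac{d^3}{\sqrt t\,\epsilon^2\ln^Cd}.$$

For $t\le d^2$, Pelecanos, Spilecki and Wright (2025) learn $\rho$ to trace distance $\epsilon$ with a $t$-copy protocol using $O(d^3/(\sqrt t\epsilon^2))$ copies. The $\ell_1$ distance between sorted spectra is at most the trace norm distance, so we obtain the whole tradeoff.

**Corollary 1.** *In the range of Theorem 1, $n^*(d,t,\epsilon)=\tilde\Theta\big(d^3/(\sqrt t\,\epsilon^2)\big)$, where $\tilde\Theta$ hides powers of $\ln d$ only.*

In particular, reaching small constant error with $d^{2+o(1)}$ copies requires measuring $d^{2-o(1)}$ copies jointly. For single copies we have a sharper bound.

**Theorem 2.** *There is an absolute constant $c>0$ such that for all $d\ge d_0$ and $0<\epsilon\le\epsilon_0$,*
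$$n^*(d,1,\epsilon)\ge\frac{c\,d^3}{\ln d}\,\min\left\{\frac1{(\epsilon\ln d)^2},\frac1{(\epsilon\ln d)^4}\right\}.$$

At small constant error, the LMM bound (1) is therefore optimal within a factor $O(\ln d\,(\ln\ln d)^4)$. We do not determine the exact power of the logarithm, so the conjecture of Bakshi, Singh and Tan is confirmed only up to logarithmic factors.

Section 2 constructs the priors, and Section 3 applies them to entropies. Appendix A bounds the derivatives of a protocol, and Appendix B proves Theorems 1 and 2. Appendices C and D contain standard tools and the remaining proofs.

*Notation:* We put $L=\ln d$, $k=\lfloor L/4\rfloor$ and $K=k+1$, and always take $d$ sufficiently large. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C>0$ may change from line to line. We write $x\lessapprox y$ for $x\le CL^Cy$. The symbol $\mathbb E_{s-1}$ denotes expectation given the first $s-1$ outcomes. All $o(\cdot)$ terms are uniform in $t$ and $\epsilon$.

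## 2 Prior Construction

### 2.1 Duality between Moment Matching and Differentiation

For a smooth function of a Hermitian matrix, extend the directional derivative $\partial_H$ complex-linearly to all $H\in\mathbb C^{d\times d}$. Let $\nabla$ be the $d\times d$ matrix of commuting differential operators defined by $\partial_H=\operatorname{tr}(H\nabla)$. We write $\nabla^j$ for its *matrix power*, so that $\nabla^jF$ is a $d\times d$ matrix.

Fix a small constant $\beta>0$ and let $\beta d/2\le N\le2\beta d$. Let $G=(g_1,\dots,g_N)\in\mathbb C^{d\times N}$ have independent $\mathcal{CN}(0,1/d)$ entries. By the standard net argument (Vershynin, 2012),
$$\mathbb P\big(\|G^*G-I\|\le\gamma\big)\ge1-2e^{-N},\qquad\gamma:=C\sqrt\beta. \tag{2}$$
We require $\beta$ to be small enough that $\gamma\le1/2$ and $N\le d$. Define the cutoff $\chi=\min\{1,(3-\|G\|)_+\}$.

For $0<B\le L^2/8$, let $J_B=[-\min\{B,1/20\},\,B]$. For $a\in J_B^N$, put
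$$M_a=I+\sum_{i=1}^Na_ig_ig_i^* .$$
Whenever $\chi>0$, this matrix lies in
$$\mathcal D=\{M:\ \tfrac12I\preceq M\preceq2L^2I\}.$$

**Lemma 1.** *Let $F$ be smooth on the positive definite matrices, and put $\delta_j=(B/d)^j\sup_{\mathcal D}\|\nabla^jF\|$. Let $a(\tau)$, $\tau\in[0,1]$, be a continuous, piecewise smooth path in $J_B^N$ of $\ell_1$ length at most $Bd^2$. If $\sum_ia_i(\tau)^j$ is constant in $\tau$ for each $j=1,\dots,k$, then*
$$\big|\mathbb E[\chi F(M_{a(1)})]-\mathbb E[\chi F(M_{a(0)})]\big|\le9d^3\delta_{k+1}+6d^2e^{-N}\sum_{j=1}^k\delta_j .$$

*Proof.* Write $\Delta_j=\sup_{\mathcal D}\|\nabla^jF\|$ and
$$y_{i,j}=\mathbb E[\chi\,g_i^*\nabla^jF(M_a)\,g_i],\qquad z_j=\mathbb E[\chi\operatorname{tr}\nabla^jF(M_a)].$$
Then $\partial_{a_i}\mathbb E[\chi F(M_a)]=y_{i,1}$ and $|y_{i,j}|\le9\Delta_j$.

Apply the identity $\mathbb E[\bar g_{ip}\varphi]=d^{-1}\mathbb E[\partial\varphi/\partial g_{ip}]$ to the factor $g_i^*$. Since $\partial M_a/\partial g_{ip}=a_ie_pg_i^*$, this derivative acts on functions of $M_a$ as $a_i\,g_i^*\nabla e_p$. Hence
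$$y_{i,j}=\frac{z_j+r_{i,j}}d+\frac{a_i}d\,y_{i,j+1},$$
where $r_{i,j}$ is the term in which $\chi$ is differentiated. The cutoff is 1-Lipschitz and is locally constant on the event in (2), so $|r_{i,j}|\le6e^{-N}\Delta_j$. Iterating gives
$$y_{i,1}=\sum_{j=1}^k\frac{a_i^{j-1}}{d^j}(z_j+r_{i,j})+\Big(\frac{a_i}d\Big)^ky_{i,k+1}.$$
Multiply by $\dot a_i$ and sum over $i$. Every $z_j$ cancels, because $\sum_i\dot a_ia_i^{j-1}=0$. Integrating the remaining terms along the path proves the claim. ∎

### 2.2 Smoothness of Adaptive Protocols

To use Lemma 1 we need to bound $\nabla^jF$ when $F$ is an acceptance probability. The following theorem is proved in Appendix A.

**Theorem 3.** *Consider a $t$-copy protocol that uses at most $n$ copies and then accepts or rejects. Let $F(M)$ be its acceptance probability on the state $M/\operatorname{tr}M$. For $M\in\mathcal D$ and $1\le j\le K$:*

1. *If $t=1$ and $n\ge16Kd$, then $\|\nabla^jF(M)\|\le Cd^7(Kn/d)^{j/2}$.*
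2. *If $t\le d^2$ and $\sigma^2=n\sqrt t/d$, then $\|\nabla^jF(M)\|\le\big(L^C(\sigma+\sqrt{d\sigma})\big)^j$.*

### 2.3 Final Priors

We need two moment-matched measures, and a path of weight vectors that approximately joins them. Fix an integer $q\ge3$, and let
$$\mathcal Y=\{-k,\dots,k\}\cup\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(q-\tfrac12)\},$$
$$Q(z)=z\prod_{y\in\mathcal Y,\,y>0}\Big(1-\frac{z^2}{y^2}\Big),\qquad w_y=\frac1{Q'(y)}.$$

**Lemma 2.** *We have $w_0=1$, $|w_y|\le C_q(1+|y|)^{-2q}$, and $\sum_yw_yy^j=0$ for $0\le j\le2k$. Moreover, for $u>0$,*
$$\sum_y\frac{w_y}{y^2+u}=\frac1{u\prod_{y>0}(1+u/y^2)}. \tag{3}$$

**Lemma 3.** *Let $\nu_0,\nu_1$ be probability measures on $J_B$, with at most $3k$ atoms each and the same first $k$ moments. Put $N_0=\lfloor\beta d\rfloor$. There are an $N$ and a path satisfying the hypotheses of Lemma 1 such that, for $b=0,1$, the signed measure $\sum_i\delta_{a_i(b)}-N_0\nu_b$ has total absolute mass at most $d^{2/3}$.*

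The priors are built as follows.

1. Let $w=\frac12\sum_y|w_y|$, so that $1\le w\le C_q$. Let $\mu_0$ and $\mu_1$ be the positive and negative parts of $(w_y/w)_{y\in\mathcal Y}$. Both are probability measures.
2. Choose a quadratic polynomial $\phi$ with $\phi(\mathcal Y)\subset J_B$. Let $\nu_b$ be the image of $\mu_b$ under $\phi$. By Lemma 2, $\nu_0$ and $\nu_1$ share their first $k$ moments.
3. Take the path given by Lemma 3.
4. Reweight the law of $G$ by $\chi/\mathbb E\chi$. Let $\pi_b$ be the law of $\rho=M/\operatorname{tr}M$, where $M=M_{a(b)}$.

Three features of this construction will be used.

1. *Eigenvalues.* By (2) and Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9), with probability $1-o(1)$ the eigenvalues of $M$ are
$$1\ \ (d-N\text{ times})\quad\text{and}\quad1+\theta_ia_i(b),\qquad|\theta_i-1|\le\gamma. \tag{4}$$
The error is multiplicative, so an atom of $\nu_0$ at zero remains visible in the spectrum.
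2. *Trace.* The number $Z=d+\sum_ia_i(b)$ does not depend on $b$. Before reweighting, $\operatorname{tr}M$ has mean $Z$ and variance at most $B^2$. Hence, with probability $1-o(1)$,
$$|\operatorname{tr}M-Z|\le B\sqrt d. \tag{5}$$
3. *Tails.* The half-integer nodes make $w_y$ decay polynomially. Large weights $a_i$ therefore contribute little to the trace or to the entropy.

**Theorem 4.** *Fix $q$ and $\beta$. Consider a $t$-copy protocol using $n$ copies, where either*
$$t=1\ \text{ and }\ n\le\frac{c\,d^3}{B^2L},\qquad\text{or}\qquad t\le d^2\ \text{ and }\ n\le\frac{d^3}{\sqrt t\,B^2L^C},$$
*for suitable absolute constants $c,C$. Then its average acceptance probabilities under $\pi_0$ and $\pi_1$ differ by $o(1)$, uniformly in $B$, $\phi$ and the protocol.*

## 3 Applications in Entropy Estimation

The von Neumann and Rényi entropies are
$$S_1(\rho)=-\operatorname{tr}(\rho\ln\rho),\qquad S_\alpha(\rho)=\frac{\ln\operatorname{tr}\rho^\alpha}{1-\alpha}.$$
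The priors of Section 2 with $\phi(y)=y^2$ separate these functionals by a constant. This gives the following result, proved in Appendix D.4.

**Theorem 5.** *Let $\alpha=1$, or let $\alpha>0$ be a fixed non-integer. There is $\epsilon_\alpha>0$ such that the following holds for all sufficiently large $d$ and all $1\le t\le d^2$. A $t$-copy protocol that estimates $S_\alpha(\rho)$ within $\epsilon_\alpha$ with probability at least $2/3$, for every $\rho$, uses at least $d^3/(\sqrt t\ln^Cd)$ copies. If $t=1$, it uses at least $c\,d^3/\ln^5d$ copies.*

By Fannes' inequality, an estimate of the spectrum with error $c/\ln d$ gives $S_1$ to small constant error. So for $t\le d^2$, estimating the von Neumann entropy to small constant error has copy complexity $\tilde\Theta(d^3/\sqrt t)$. For $\alpha\ne1$ we claim only the lower bound.

Integer orders $\alpha\ge2$ have to be excluded, since $O(d^{3-2/\alpha})$ single copies suffice for them (Pelecanos, Tan, Tang and Wright, 2025).

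## Appendix A. Protocol Analysis

### A.1 Reduction to the Log-Likelihood

Every POVM has a positive semidefinite density of trace one with respect to a finite measure. Private randomness can be included in its outcomes. With respect to a measure that does not depend on $M$, a transcript therefore has likelihood
$$P_M=\prod_{s=1}^m\frac{\operatorname{tr}(E_sM^{\otimes t})}{(\operatorname{tr}M)^t},$$
where $E_s\succeq0$ is determined by the first $s$ outcomes. All derivatives of $P_M$ are bounded on $\mathcal D$, uniformly over transcripts, so we may differentiate under the integral.

Let $\kappa_r\in(\mathbb C^{d\times d})^{\otimes r}$ be the $r$-th derivative tensor of $\ln P_M$, defined by
$$\operatorname{tr}[\kappa_r(H_1\otimes\dots\otimes H_r)]=\partial_{H_1}\cdots\partial_{H_r}\ln P_M .$$
The $j$-th derivative tensor of $P_M$ is $P_M\sum_\pi\bigotimes_{b\in\pi}\kappa_{|b|}$, where $\pi$ ranges over the set partitions of $\{1,\dots,j\}$. The matrix $\nabla^jP_M$ is its image under the map
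$$\operatorname{mul}(A_1\otimes\dots\otimes A_j)=A_1\cdots A_j.$$
Let $\|\cdot\|_{\rm H}$ be the Haagerup norm, recalled in Appendix C. Lemma 5(a,b) gives
$$\|\nabla^jF(M)\|\le\mathbb E\sum_\pi\prod_{b\in\pi}\|\kappa_{|b|}\|_{\rm H}. \tag{6}$$
Throughout this appendix, expectations are taken under the fixed state $\rho=M/\operatorname{tr}M$.

### A.2 Single-Copy Measurements

We prove Theorem 3(1). Put $v=n/d$ and $D_s=E_s/\operatorname{tr}(E_sM)$. Since $M\succeq I/2$ and each POVM integrates to $I$,
$$0\preceq D_s\preceq2I,\qquad\mathbb E_{s-1}D_s=I/\operatorname{tr}M\preceq2I/d .$$
Differentiating the log-likelihood gives
$$\kappa_r=(-1)^{r-1}(r-1)!\sum_s\big(D_s^{\otimes r}-(I/\operatorname{tr}M)^{\otimes r}\big).$$
In particular $\|\sum_sD_s\|\le2v+\|\kappa_1\|$. For $r\ge2$, Lemma 5(c) then yields
$$\|\kappa_r\|_{\rm H}\le(r-1)!\,2^{r-1}(4v+\|\kappa_1\|).$$
For $0<\theta\le1/4$, the exponential formula for set partitions shows that
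$$\sum_\pi\prod_{b\in\pi}\|\kappa_{|b|}\|_{\rm H}\le\frac{j!}{\theta^j}\exp\Big(\sum_{r\ge1}\frac{\theta^r}{r!}\|\kappa_r\|_{\rm H}\Big)\le\frac{j!}{\theta^j}\exp\big(2\theta\|\kappa_1\|+8v\theta^2\big).$$

The matrix $\kappa_1$ is a martingale whose increments $U_s$ satisfy $\|U_s\|\le2$ and $\mathbb E_{s-1}U_s^2\preceq4I/d$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E_{s-1}e^{\pm2\theta U_s}\preceq e^{16\theta^2/d}I.$$
Apply the Golden–Thompson inequality once per round, as in Ahlswede and Winter (2002). This gives $\mathbb Ee^{2\theta\|\kappa_1\|}\le2d\,e^{16v\theta^2}$.

Finally take $\theta=\sqrt{K/v}\le1/4$. Since $j!\le K^j$, the right side of (6) is at most
$$2d\,e^{24K}(Kv)^{j/2}\le Cd^7(Kv)^{j/2}.\qquad∎$$

### A.3 One Round of a $t$-Copy Protocol

We use the Schur–Weyl decomposition $(\mathbb C^d)^{\otimes t}=\bigoplus_\lambda V_\lambda\otimes\mathsf S_\lambda$. Since $\rho^{\otimes t}$ commutes with permutations of the copies, we may average each POVM over permutations and then refine it by also measuring $\lambda$. Neither step changes $F$. Each $E_s$ is now permutation invariant and supported on one component $\lambda$.

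Let $h$ be the larger of the number of rows and the number of columns of $\lambda$. Thus $h\le t\le h^2$.

Whatever the past, $\lambda$ is distributed as the RSK shape of $t$ independent letters drawn from $\rho^<$ (see O'Donnell and Wright, 2016). So $h\ge u$ requires a weakly monotone subsequence of length $u$. The probability that $u$ given letters are weakly increasing is the complete homogeneous symmetric polynomial of degree $u$ in $\rho^<$. Expanding in power sums bounds it by $(1+u\|\rho\|)^u/u!$. Therefore
$$\mathbb P_{s-1}(h\ge u)\le2\Big(\frac{e^2t(1+u\|\rho\|)}{u^2}\Big)^u\le2e^{-u}\qquad\text{for integers }u\ge CL^2\sqrt t. \tag{7}$$
The last step uses $\|\rho\|\le4L^2/d$ and $t\le d^2$. In particular,
$$(\mathbb E_{s-1}h^p)^{1/p}\lessapprox\sqrt t\qquad\text{for }1\le p\le K^2.$$

To an outcome with operator $E$ we attach the state
$$\omega=\frac{(\rho^{1/2})^{\otimes t}E\,(\rho^{1/2})^{\otimes t}}{\operatorname{tr}(E\rho^{\otimes t})}.$$
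It is permutation invariant and supported on the same component, and $\mathbb E_{s-1}\omega=\rho^{\otimes t}$. Replacing $M$ by $M^{1/2}(I+Y)M^{1/2}$ multiplies the likelihood of this round by
$$\frac{\operatorname{tr}[\omega(I+Y)^{\otimes t}]}{(1+\operatorname{tr}\rho Y)^t}. \tag{8}$$
Let $\Gamma_r$ be the $r$-th derivative tensor of the numerator at $Y=0$. It equals $t(t-1)\cdots(t-r+1)$ times the $r$-copy marginal of $\omega$, and is zero for $r>t$.

We call a tensor $A=\sum_lc_lY_l\otimes Y_l$, with $c_l$ real and $Y_l$ Hermitian, a *form*. We regard it as a symmetric operator on the real Hilbert space of Hermitian matrices, with $A(Y,Y')=\operatorname{tr}[A(Y\otimes Y')]$. Squares of forms and inequalities between forms always refer to this operator.

**Lemma 4.** *Let $\omega$ be a permutation invariant state supported on a component $\lambda$ with at most $h$ rows and $h$ columns. Then:*

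1. *$0\preceq\Gamma_1\preceq hI$.*
2. *$\|\Gamma_r\|_{\rm H}\le r!\,(h+r)^r$ for every $r$.*
3. *There is a random matrix $X$ with $0\preceq X\preceq2hI$ and $\mathbb EX=\Gamma_1$ such that the forms $T=\mathbb E[X\otimes X]$ and $R=\Gamma_2-T$ satisfy $R^2\le10hT$.*

Part 1 leads to an operator version of the $t^{3/2}$ bound on the information in one round, which is due to Chen, Li and Liu (2024). Part 3 is a de Finetti statement with no dependence on $d$. It controls the second derivative, for which part 2 is too weak.

### A.4 Overall Performance

We prove Theorem 3(2). We may assume that $n=mt$ with $m\ge1$. Put
$$\zeta=\sigma+\sqrt{d\sigma},\qquad\xi=m^{1/3}\sqrt t=(\sigma^2d)^{1/3}\le\zeta .$$
For a random tensor $A$, write $[A]=(\mathbb E\|A\|_{\rm H}^K)^{1/K}$. By (6) and Hölder's inequality, and because there are at most $K^j$ partitions, it is enough to show that
$$[\kappa_r]\le(L^C\zeta)^r\qquad\text{for }r\le K. \tag{9}$$
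By Lemma 5(d), we may compute $\kappa_r$ in the variable $Y$ of (8), at the cost of a factor $2^r$. From now on a subscript $s$ indicates the round.

We have $\mathbb E_{s-1}\Gamma_{1,s}=t\rho$. Split according to whether $h_s\le CL^2\sqrt t$. By (7), the other event has probability at most $2e^{-L^2}$, and $h_s\le d^2$ always. Hence
$$\|\mathbb E_{s-1}[h_s^p\,\Gamma_{1,s}]\|\lessapprox t^{1+p/2}/d\qquad\text{for }p\in\{1,3\}. \tag{10}$$

**The case $r=1$.** Here $\kappa_1=\sum_s(\Gamma_{1,s}-t\rho)$ and $\Gamma_{1,s}^2\preceq h_s\Gamma_{1,s}$. Lemma 7 and (10) give
$$[\kappa_1]\lessapprox\sigma+m^{1/K}\sqrt t\le2\zeta.$$

**The case $r\ge3$.** Apply the moment–cumulant formula, together with Lemmas 4(2) and 5(b). Round $s$ contributes a tensor of norm at most
$$(r!)^3(h_s+r)^r+t\,(r-1)!\le(L^Ch_s)^r .$$
By the triangle inequality and (7), $[\kappa_r]\le m(L^C\sqrt t)^r\le(L^C\xi)^r$.

**The case $r=2$.** Since $\mathbb E_{s-1}\Gamma_{2,s}=t(t-1)\rho^{\otimes2}$, differentiating the logarithm of (8) gives
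$$\kappa_2=\sum_s(T_s-\Gamma_{1,s}^{\otimes2})-\sum_s\mathbb E_{s-1}T_s+\sum_s(R_s-\mathbb E_{s-1}R_s)+mt^2\rho^{\otimes2}. \tag{11}$$
We bound the four terms in turn. Lemma 4(3) gives $\operatorname{mul}(T_s)\preceq2h_s\Gamma_{1,s}$.

The form $T_s-\Gamma_{1,s}^{\otimes2}$ is a covariance, so it lies between $0$ and $T_s$. By Lemma 6, the first sum has norm at most $2\|\sum_sh_s\Gamma_{1,s}\|$. Subtracting conditional means, and using Lemma 7 with (10), gives
$$\Big[\sum_sh_s\Gamma_{1,s}\Big]\lessapprox\sigma^2+\sigma\sqrt t+m^{1/K}t\le3\zeta^2 .$$

By Lemma 6 and (10), the second sum has norm $\lessapprox\sigma^2$.

For the third sum, let $\hat R_s$ be the block row defined in Lemma 6. Then
$$\hat R_s\hat R_s^*=\operatorname{mul}(R_s^2)\preceq10h_s\operatorname{mul}(T_s)\preceq20h_s^3I .$$
Apply Lemma 7 to the Hermitian dilations of $\hat R_s-\mathbb E_{s-1}\hat R_s$. The operator norm of their sum has $K$-th moment norm $\lessapprox\sqrt{mt^{3/2}}=\sigma\sqrt d$. By Lemma 6, the third sum therefore contributes $\lessapprox d\sigma\le\zeta^2$.

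The last term of (11) has norm $mt^2\|\rho\|^2\lessapprox\sigma^2\sqrt t/d\le\sigma^2$. This proves (9). ∎

## Appendix B. Minimax Lower Bound

### B.1 Indistinguishability: Proof of Theorem 4

Let $F$ be the acceptance probability, and let $\delta_j$ be as in Lemma 1.

For $t=1$, apply Theorem 3(1) with the copy bound $e^{-88}d^3/(B^2K)$, which exceeds $16Kd$. It gives $\delta_j\le Cd^7e^{-44j}$. Since $K\ge L/4$, we get $\delta_K\le Cd^{-4}$.

For general $t$, let $u=B\sigma/d$. Theorem 3(2) gives
$$\delta_j\le\big(L^{C'}(u+\sqrt{Bu})\big)^j$$
for an absolute constant $C'$. The hypothesis says that $u^2\le L^{-C}$, and we have $B\le L^2$. If $C$ is large enough, then $\delta_j\le e^{-16j}$ and $\delta_K\le d^{-4}$.

In both cases the bound in Lemma 1 is $o(1)$. Dividing by $\mathbb E\chi=1-o(1)$ finishes the proof. ∎

### B.2 Separation: Proof of Theorems 1 and 2

Take $q=3$ and a fixed admissible $\beta$. For $0<\eta\le\eta_0$, where $\eta_0\le1$ is a small constant, let
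$$\phi(y)=\frac{(1+\eta y)^2-1}{20},\qquad B=\eta k+\eta^2k^2 .$$
Then $\phi(\mathcal Y)\subset J_B$ and $B\le L^2/8$. Lemmas 2 and 3 also give $Z\le Cd$.

The measure $\nu_0$ has mass at least $1/w$ at zero. On the other hand, $\mu_1(\{0\})=0$, and $|\phi(y)|\ge\eta/40$ whenever $1/2\le|y|\le1/\eta$. By Lemma 2, $\mu_1(|y|>1/\eta)\le1/(2w)$ if $\eta_0$ is small enough.

Let $f(x)=\min\{|x-1|,\eta/100\}$. By (4) and Lemma 3, with probability $1-o(1)$,
$$\operatorname{tr}f(M)\le\frac\eta{100}\Big(N_0\Big(1-\frac1w\Big)+d^{2/3}\Big)\quad\text{under }\pi_0,$$
$$\operatorname{tr}f(M)\ge\frac\eta{100}\Big(N_0\Big(1-\frac1{2w}\Big)-d^{2/3}\Big)\quad\text{under }\pi_1 .$$
These two thresholds differ by at least $c\eta d$.

Suppose that $\|\hat P-\rho^<\|_1\le\epsilon$. Since $f$ is 1-Lipschitz, (5) gives
$$\Big|\sum_if(Z\hat P_i)-\operatorname{tr}f(M)\Big|\le Z\epsilon+B\sqrt d\le Cd\epsilon+o(\eta d).$$
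Choose $\eta=C_1\epsilon$ for a large constant $C_1$, and put $\epsilon_0=\eta_0/C_1$. Thresholding $\sum_if(Z\hat P_i)$ then turns a successful estimator into a test whose acceptance probabilities under the two priors differ by at least $1/3-o(1)$.

So $n$ must exceed the applicable bound in Theorem 4. Substituting
$$B^2\asymp\max\{(\epsilon L)^2,(\epsilon L)^4\}$$
proves both theorems. ∎

## Appendix C. Auxiliary Lemmas

Let $A\in(\mathbb C^{d\times d})^{\otimes r}$. Its Haagerup norm $\|A\|_{\rm H}$ is the infimum of $\prod_i\|X_i\|$ over all factorizations
$$A=\sum_{l_1,\dots,l_{r-1}}X_1[1,l_1]\otimes X_2[l_1,l_2]\otimes\dots\otimes X_r[l_{r-1},1].$$
Here each $X_i$ is a rectangular block matrix with $d\times d$ blocks. This is a norm (Pisier, 2003, Chapter 5), and for $r=1$ it is the operator norm.

**Lemma 5.**

- *(a) $\|\operatorname{mul}(A)\|\le\|A\|_{\rm H}$.*
- *(b) Let $\pi$ be a partition of the tensor positions, and place a tensor $A_b$, in order, on the positions of each block $b$. Then $\|\bigotimes_bA_b\|_{\rm H}\le\prod_b\|A_b\|_{\rm H}$.*
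- *(c) For Hermitian matrices $Y_l$, arbitrary signs and $r\ge2$, we have $\|\sum_l\pm Y_l^{\otimes r}\|_{\rm H}\le\|\sum_lY_l^2\|\max_l\|Y_l\|^{r-2}$.*
- *(d) $\|U^{\otimes r}AU^{\otimes r}\|_{\rm H}\le\|U\|^{2r}\|A\|_{\rm H}$.*
- *(e) Let $X_i$ act on the $i$-th tensor position and on a common finite-dimensional space $\mathcal H$. For every state $\omega$ on $\mathcal H$, we have $\|\operatorname{tr}_{\mathcal H}[\omega X_1\cdots X_r]\|_{\rm H}\le\prod_i\|X_i\|$.*

*Proof.* For (a), multiply the block matrices. For (b), tensor each factor with the identity on the summation indices that are open in the other blocks. For (c), use a block row, then block diagonal matrices, then a block column. Part (d) is immediate. For (e), a pure state gives a factorization directly, and the general case follows by convexity. ∎

**Lemma 6.** *The map $\operatorname{mul}$ sends nonnegative forms to positive semidefinite matrices. If $A\ge0$ is a form, then $\|A\|_{\rm H}\le\|\operatorname{mul}(A)\|$.*

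*For any form $A$, let $\hat A=(A(Y_1),\dots,A(Y_{d^2}))$, where $(Y_l)$ is a fixed orthonormal basis of the Hermitian matrices. This $d\times d^3$ matrix is linear in $A$ and satisfies*
$$\hat A\hat A^*=\operatorname{mul}(A^2),\qquad\|A\|_{\rm H}\le\sqrt d\,\|\hat A\|.$$

*Proof.* Diagonalizing $A$ gives the first claim. With Lemma 5(c), it also gives $\|A\|_{\rm H}\le\|\operatorname{mul}(|A|)\|$. The identity follows from $A^2=\sum_lA(Y_l)\otimes A(Y_l)$. Finally, $|A|\le(uA^2+u^{-1}\mathrm{Id})/2$ for every $u>0$, and $\operatorname{mul}(\mathrm{Id})=dI$. Optimize over $u$. ∎

**Lemma 7.** *Let $U_1,\dots,U_m$ be Hermitian martingale differences of dimension at most $2d^3$. Suppose that $\|\mathbb E_{s-1}U_s^2\|\le v$ almost surely and that $\mathbb E\|U_s\|^K\le b^K$. Then*
$$\Big(\mathbb E\Big\|\sum_sU_s\Big\|^K\Big)^{1/K}\le CK\big(\sqrt{mv}+m^{1/K}b\big).$$

*Proof.* Write $\|U\|_p^p=\mathbb E\operatorname{tr}|U|^p$. The noncommutative Burkholder inequality (Junge and Xu, 2003; the constant is from Randrianantoanina, 2007) states that for $p\ge2$,
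$$\Big\|\sum_sU_s\Big\|_p\le Cp\Big(\Big\|\Big(\sum_s\mathbb E_{s-1}U_s^2\Big)^{1/2}\Big\|_p+\Big(\sum_s\|U_s\|_p^p\Big)^{1/p}\Big).$$
Take $p=K$ and note that $(2d^3)^{1/K}\le C$. ∎

## Appendix D. Proof of Main Lemmas

### D.1 Proof of Lemma 2

Partial fractions give $1/Q(z)=\sum_yw_y/(z-y)$. Expanding at infinity shows that $\sum_yw_yy^j=0$ for $j\le\deg Q-2$. Since $w_y=w_{-y}$, setting $z=i\sqrt u$ gives (3). Clearly $w_0=1$.

Write $Q=Q_0Q_1$, where $Q_0(z)=z\prod_{l\le k}(1-z^2/l^2)$. At an integer node,
$$|Q_0'(y)|=\frac{(k+y)!\,(k-y)!}{(k!)^2}\ge1,\qquad|Q_1(y)|\ge c_q(1+|y|)^{2q}.$$
At each of the $2q$ half-integer nodes, $Q_1'(y)$ is a nonzero constant, and $Q_0(y)\to\sin(\pi y)/\pi\ne0$ as $k\to\infty$. This proves the decay bound. ∎

### D.2 Proof of Lemma 3

An affine change of variable reduces the problem to the interval $[-1,1]$, where we need a path of length at most $d^2$.

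*Main coordinates.* For each pair of atoms $x$ of $\nu_0$ and $y$ of $\nu_1$, create a group of $\lfloor N_0\nu_0(x)\nu_1(y)\rfloor$ coordinates. Move them from $x$ to $y$ at constant speed, one after another, giving each an equal share of $[0,1]$. At time $\tau$, the $j$-th power sum of this group is within $3$ of
$$N_0\nu_0(x)\nu_1(y)\big((1-\tau)x^j+\tau y^j\big).$$
For $j\le k$, the sum of these expressions over all groups does not depend on $\tau$. So the total $j$-th power sum differs from its initial value by an amount $e_j(\tau)$ with $|e_j(\tau)|\le54k^2$.

*Correcting coordinates.* Let $J=\lceil\sqrt d\rceil$. Let $p_0=2^{1-k}T_k$ be the monic Chebyshev polynomial. Define a monic polynomial $p_\tau$ of degree $k$ by
$$z^kp_\tau(1/z)\equiv z^kp_0(1/z)\exp\Big(\sum_{j=1}^k\frac{e_j(\tau)z^j}{jJ}\Big)\pmod{z^{k+1}}.$$
By Newton's identities, for $j\le k$ the $j$-th power sum of the roots of $p_\tau$ is that of $p_0$ minus $e_j(\tau)/J$. Adding $J$ coordinates at each root therefore makes the first $k$ power sums exactly constant.

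The coefficients of $p_0$ have $\ell_1$ norm at most $2^k$. Since $4^k\le d^{0.35}$, the coefficients of $p_\tau-p_0$ have $\ell_1$ norm at most
$$2^k\big(e^{54k^3/J}-1\big)=o(2^{-k}/k).$$
Hence $p_\tau$ alternates in sign at the $k+1$ extremal points of $T_k$. Its roots are thus simple and lie in $(-1,1)$, and they move continuously and piecewise smoothly.

*Length.* At a root $x$ of $p_\tau$ we have $T_k(x)=o(1)$. The identity $(1-x^2)T_k'^2=k^2(1-T_k^2)$ and the coefficient bound then give $|p_\tau'(x)|\ge2^{-k}$.

Let $V$ be the $\ell_1$ speed of the main coordinates. Then $|\dot e_j|\le jV$, so $|\partial_\tau p_\tau(x)|\le2^{k+1}kV/J$. The $kJ$ correcting coordinates therefore have total speed at most $2k^24^kV$. The whole path has length at most $2d(1+2k^24^k)\le d^2$.

At either endpoint, the discrepancy from $N_0\nu_b$ is at most $9k^2+kJ\le d^{2/3}$. In particular $\beta d/2\le N\le2\beta d$. ∎

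### D.3 Proof of Lemma 4

**Part 1.** For a unit vector $v$, the quantity $v^*\Gamma_1v$ is the expected number of copies found in state $v$. On $V_\lambda$ this number is at most $\lambda_1\le h$, because every weight of $V_\lambda$ has coordinates at most $\lambda_1$.

**Part 2.** Let $S_{p,i}$ swap the $p$-th tensor position of $\Gamma_r$ with copy $i$ of $\mathcal H=(\mathbb C^d)^{\otimes t}$. Then
$$\Gamma_r=\operatorname{tr}_{\mathcal H}\Big[\omega\sum_{i_1,\dots,i_r\ \rm distinct}S_{1,i_1}\cdots S_{r,i_r}\Big].$$
We remove the distinctness constraint by Möbius inversion, as in Pisier (2000). This gives one term for each partition $\pi$ of $\{1,\dots,r\}$, in which the indices are only required to be constant on each block. The absolute values of the coefficients add up to $r!$.

Fix $\pi$, and suppose it has $l$ blocks of size at least two. Give each such block an auxiliary register $\mathbb C^t$, prepared in the uniform superposition. For $p$ in such a block, put $X_p=\sum_iS_{p,i}\otimes|i\rangle\langle i|$, acting on that block's register. This operator is unitary. For a singleton $\{p\}$, put $X_p=\sum_iS_{p,i}$. The term of $\pi$ is then $t^l$ times the expectation of $X_1\cdots X_r$ over $\mathcal H$ and the registers.

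Let $\mathcal H_u$ be the sum of the components whose diagrams fit in a $u\times u$ box. An operator on one copy commutes with permutations of the other copies. By the branching rule, it maps $\mathcal H_u$ into $\mathcal H_{u+1}$. Since $\omega$ is supported on $\mathcal H_h$, we may multiply each $X_p$ on the right by the projection onto $\mathcal H_{h+r}$.

For a singleton, $X_p$ is a Jucys–Murphy element. Its eigenvalues are the contents of boxes that can be added to the diagram (Okounkov and Vershik, 1996). After the projection its norm is therefore at most $h+r$. By Lemma 5(e) and $t\le h^2$, the term of $\pi$ has norm at most $(h+r)^r$.

**Part 3.** We purify $\omega$, measure half of the particles, and let $X$ describe the other half. Purifying with an ancilla whose dimension is the number of rows is an idea used for tomography by Pelecanos, Spilecki, Tang and Wright (2025). Conditioning on a measured subsystem is the usual device in de Finetti theorems (Christandl et al., 2007).

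Since $\lambda$ has at most $h$ rows, the Cauchy decomposition embeds $V_\lambda$ in $\operatorname{Sym}^t(\mathbb C^d\otimes\mathbb C^h)$, isometrically and $GL_d$-equivariantly. We may thus view the $V_\lambda$ marginal of $\omega$ as a state of $t$ bosons in modes $\mathsf a_{il}$, with $i\le d$ and $l\le h$.

Put $\mathsf N_{\mathsf a}(Y)=\sum_{i,j,l}Y_{ij}\mathsf a_{il}^\dagger\mathsf a_{jl}$. With colons denoting normal ordering,
$$\langle\mathsf N_{\mathsf a}(Y)\rangle=\operatorname{tr}\Gamma_1Y,\qquad\langle{:}\,\mathsf N_{\mathsf a}(Y)\mathsf N_{\mathsf a}(Y')\,{:}\rangle=\Gamma_2(Y,Y').$$

Pass each mode through a balanced beam splitter with vacuum at the other input, obtaining modes $\mathsf b$ and $\mathsf c$. Their normally ordered moments are found by replacing both $\mathsf b$ and $\mathsf c$ by $\mathsf a/\sqrt2$.

Measure $\mathsf b$ with the coherent-state POVM, and call the outcome $z\in\mathbb C^{d\times h}$. The moments of $z$ are the antinormally ordered moments of $\mathsf b$. Define
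$$W=2(zz^*-hI),\qquad\operatorname{tr}XY=2\langle\mathsf N_{\mathsf c}(Y)\rangle_z,$$
where $\langle\cdot\rangle_z$ is the conditional state of $\mathsf c$. Then $\mathbb EX=\Gamma_1$.

The beam splitter conserves the number of particles in each direction $v$. So $\mathsf N_{\mathsf c}(vv^*)\le h$ on the support of the state, as in Part 1. This persists after conditioning, and gives $0\preceq X\preceq2hI$.

For Hermitian $Y,Y'$, the commutation relations give
$$\mathbb E[\operatorname{tr}(WY)\operatorname{tr}(XY')]=4\langle\mathsf N_{\mathsf b}(Y)\mathsf N_{\mathsf c}(Y')\rangle=\Gamma_2(Y,Y')$$
and
$$\begin{aligned}\mathbb E(\operatorname{tr}WY)^2&=4\big(\langle{:}\,\mathsf N_{\mathsf b}(Y)^2\,{:}\rangle+2\langle\mathsf N_{\mathsf b}(Y^2)\rangle+h\operatorname{tr}Y^2\big)\\&=\Gamma_2(Y,Y)+4\operatorname{tr}\Gamma_1Y^2+4h\operatorname{tr}Y^2 .\end{aligned}$$
Since conditional variances are nonnegative,
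$$\mathbb E(\operatorname{tr}XY)^2\le4\langle\mathsf N_{\mathsf c}(Y)^2\rangle=\Gamma_2(Y,Y)+2\operatorname{tr}\Gamma_1Y^2 .$$
When we expand the square below, the terms $\Gamma_2(Y,Y)$ cancel. With Part 1 this leaves
$$\mathbb E\big(\operatorname{tr}(W-X)Y\big)^2\le10h\|Y\|_F^2 .$$

Finally, $R(Y,Y')=\mathbb E[\operatorname{tr}((W-X)Y)\operatorname{tr}(XY')]$. By Cauchy–Schwarz,
$$R(Y,Y')^2\le10h\,\|Y\|_F^2\,T(Y',Y').$$
Maximizing over $\|Y\|_F=1$ gives $R^2\le10hT$. ∎

### D.4 Proof of Theorem 5

Take $q=\lceil\alpha\rceil+2$, $\phi(y)=y^2$ and $B=k^2$. Let $f(x)=x\ln x$ if $\alpha=1$, and $f(x)=x^\alpha$ otherwise. With $l=\lceil\alpha\rceil$, we have
$$x\ln x=\int_0^\infty\Big(\frac x{1+u}-1+\frac u{x+u}\Big)du,\qquad x^\alpha=\frac{|\sin\pi\alpha|}\pi\int_0^\infty\frac{x^lu^{\alpha-l}}{x+u}\,du .$$
In each case the integrand equals $\pm u^\alpha/(x+u)$ plus a polynomial in $x$ of bounded degree. After substituting $x=1+y^2$, the weights $w_y$ annihilate the polynomial part. So (3) gives
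$$\Big|\sum_yw_yf(1+y^2)\Big|=c_\alpha\int_0^\infty\frac{u^\alpha\,du}{(1+u)\prod_{y>0}(1+(1+u)/y^2)}\ge c_\alpha'>0 .$$
The lower bound is independent of $k$, because the product is bounded for $u\le1$. Thus the two integrals $\int f(1+a)\,\nu_b(da)$, $b=0,1$, differ by at least a positive constant depending only on $\alpha$.

For $a\ge0$ and $|\theta-1|\le\gamma$,
$$|f(1+\theta a)-f(1+a)|\le C_\alpha\gamma(1+a)^{q-1}.$$
Lemma 2 gives $\int(1+a)^{q-1}\nu_b(da)\le C_\alpha$. By (4) and Lemma 3, with probability $1-o(1)$ under $\pi_b$,
$$\operatorname{tr}f(M)=(d-N_0)f(1)+N_0\int f(1+a)\,\nu_b(da)+O_\alpha(\gamma N_0)+o(d).$$
Choose $\beta$, and hence $\gamma$, small enough in terms of $\alpha$. The two resulting ranges of $\operatorname{tr}f(M)$ are then separated by $\Omega_\alpha(d)$.

We also have $\operatorname{tr}f(M)=O_\alpha(d)$, and $\operatorname{tr}M^\alpha\ge d$. By (5), $\operatorname{tr}M=(1+o(1))Z$, where $Z\asymp_\alpha d$ is common to both priors. Now use
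$$S_1(\rho)=\ln\operatorname{tr}M-\frac{\operatorname{tr}(M\ln M)}{\operatorname{tr}M},\qquad S_\alpha(\rho)=\frac{\ln\operatorname{tr}M^\alpha-\alpha\ln\operatorname{tr}M}{1-\alpha}.$$
With probability $1-o(1)$, the entropies under $\pi_0$ and $\pi_1$ lie in two deterministic intervals at distance at least $3\epsilon_\alpha$, for some constant $\epsilon_\alpha>0$.

An estimator with error $\epsilon_\alpha$ would therefore distinguish the priors with advantage $1/3-o(1)$. Theorem 4 with $B=k^2$ gives both bounds. ∎
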